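# Counting the Modes Lost Under Boundary Actuation of Underactuated Linear Coupled Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ one-dimensional reaction-diffusion equations in cascade, with constant coefficients, Dirichlet or Neumann conditions, and one boundary input acting on the first state. Two spatial modes with a common eigenvalue produce a component of the solution that no control can affect. We ask how many such components there can be. For almost every diffusion matrix, the maximum over all cascade reaction matrices and all interval lengths is exactly $m(m+1)/2-1$. For an arbitrary positive diagonal diffusion matrix, the number of lost eigenvalues of modulus at most $X$ is bounded, of order $\log X$, or of order $\sqrt X$. When the dispersion polynomial is irreducible, we classify the systems that lose infinitely many modes. They are governed by a Pell equation, $m$ is even, and the characteristic polynomial of the reaction matrix is a square. Finally, under a stationary Turing instability, every large interval length is close to one at which no boundary controller stabilizes the system. This shows that a minimum-phase type condition proposed earlier is not sufficient for stabilizability.

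## I. Introduction

Boundary stabilization of coupled parabolic equations with fewer inputs than states becomes difficult when the diffusion coefficients differ. Backstepping was applied to two equations in [2]. Kitsos and Fridman [1] considered cascades of any size, in which every state may feed back into the preceding ones. They observed that the Hautus test can fail for such systems [1, Remark 4], and proposed a dynamic controller under a minimum-phase type condition. Their observation raises a quantitative question: *when the test fails, how much of the system is lost?* If the lost part is finite-dimensional, every decay rate remains available on a subspace of finite codimension.

The test itself is well understood [3]–[5]. Here it requires that no two spatial modes share an eigenvalue, which is an infinite list of conditions. For equal diffusion coefficients, this list reduces to differences of two squares, and only finitely many conditions can fail [6], [7]. For the triangular system of two equations with diffusions $1$ and $d$ studied in [8], the answer depends on the rationality of $\sqrt d$; see [9] for a space-dependent coupling. A phase-field system of two equations is treated in [10] under a non-coincidence condition on its eigenvalues. Heat equations coupled through their boundaries are studied in [11], [12], and [11] lists the uncontrollable modes of a two-equation cascade. These computations use explicit eigenvalues. For the systems of [1], the eigenvalues are branches of an algebraic function of degree $m$, and we know of no earlier count of their coincidences.

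We obtain four results.

1. If the diffusion ratios are algebraically independent, at most $m(m+1)/2-1$ dimensions are lost, whatever the reaction matrix and the length. The bound is attained.
2. For all diffusion coefficients, the number of lost eigenvalues has one of three orders of growth.
3. For an irreducible dispersion polynomial, we give a necessary and sufficient condition for infinite loss.
4. Cascades with a stationary Turing instability have critical lengths at which stabilization is impossible, and these become dense at infinity. An example contradicts [1, Theorem 2] as stated.

Critical lengths are familiar from Rosier's work on the Korteweg–de Vries equation [13]. Our first result uses a Wronskian built from derivations of the field $\mathbb C$, in the spirit of differential methods in Diophantine geometry [14], [15]. The second uses Siegel's theorem on integral points [16], [17].

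Section II states the problem. Section III treats almost all diffusion matrices, and Section IV treats arbitrary ones. Section V concerns the dependence on the length. Section VI gives two examples and Section VII concludes. The theorems are proved in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|$ is the norm of $L^2(0,L;\mathbb R^m)$. We write $\mathrm{Sym}(Q)=(Q+Q^\top)/2$, $\otimes$ for the Kronecker product and $\delta_{ij}$ for the Kronecker delta. The relation $f\asymp g$ means that $f/g$ eventually lies between two positive constants.

## II. Problem Statement and Requirements

Let $m\ge2$. For $t\ge 0$ and $x\in(0,L)$, consider

$$
\begin{aligned}
&z_t=Dz_{xx}+Qz,\qquad z(0,\cdot)=z^0\in L^2(0,L;\mathbb R^m),\\
&\gamma_1z(t,0)+(1-\gamma_1)z_x(t,0)=0,\\
&\gamma_2z(t,L)+(1-\gamma_2)z_x(t,L)=Bu(t).
\end{aligned}\tag{1}
$$

Here $D=\mathrm{diag}\{d_1,\dots,d_m\}$ with $d_i>0$, $B=(1,0,\dots,0)^\top$, and $\gamma_1,\gamma_2\in\{0,1\}$. The input $u$ is scalar and locally bounded. This is the boundary control system of [1], where $u$ is written as a sum of components. The following assumption is in force throughout.

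**Assumption 1.** The real matrix $Q=(q_{i,j})$ is a *cascade matrix*: $q_{i,j}=0$ for $i>j+1$, and $q_{j+1,j}\ne0$ for $j=1,\dots,m-1$.

With the homogeneous boundary conditions, $-d^2/dx^2$ has orthonormal eigenfunctions $\varphi_n$ and eigenvalues $\lambda_n=\omega n^2$, $n\in\mathcal I$, where:

- $\omega=(\pi/L)^2$ and $\mathcal I=\{1,2,\dots\}$ if $\gamma_1=\gamma_2=1$;
- $\omega=(\pi/L)^2$ and $\mathcal I=\{0,1,\dots\}$ if $\gamma_1=\gamma_2=0$;
- $\omega=(\pi/2L)^2$ and $\mathcal I=\{1,3,5,\dots\}$ if $\gamma_1\ne\gamma_2$.

Integration by parts gives, for $z_n=\int_0^Lz\varphi_n\,dx$,

$$
\dot z_n=(Q-\lambda_nD)z_n+\beta_nBu,\qquad \beta_n=d_1\big((1-\gamma_2)\varphi_n(L)-\gamma_2\varphi_n'(L)\big).\tag{2}
$$

We have $\beta_n\ne0$ and $\beta_n=O(n)$ as $n\to\infty$. By the solution of (1) we mean $\sum z_n\varphi_n$, with $z_n$ solving (2).

Define the *dispersion polynomial*

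$$
P(s,\lambda)=\det(sI_m+\lambda D-Q).
$$

It is monic in $s$ and has total degree $m$, with leading form $P_0=\prod_i(s+d_i\lambda)$. A pair $n<k$ in $\mathcal I$ is a *resonance* if $P(\cdot,\lambda_n)$ and $P(\cdot,\lambda_k)$ have a common root. Such a root is a *lost eigenvalue*. Let $\Sigma$ be the set of lost eigenvalues, and put $\mathcal N(X)=\#\{s\in\Sigma:|s|\le X\}$.

If $a_n(s)\ge0$ is the multiplicity of $s$ as a root of $P(\cdot,\lambda_n)$, the *defect* of (1) is

$$
\kappa=\sum_{s\in\Sigma}\Big(\sum_{n}a_n(s)-\max_na_n(s)\Big).\tag{3}
$$

Since $P(s,\cdot)$ has degree $m$, each $s$ belongs to at most $m$ modes. Hence $\#\Sigma\le\kappa\le m(m-1)\,\#\Sigma$.

**Problem 1.** Determine (i) how large $\kappa$ can be for a typical $D$, when $Q$ and $L$ are arbitrary; (ii) when $\kappa$ is infinite, and how $\mathcal N$ then grows; (iii) whether losses persist as $L$ increases.

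## III. Almost All Diffusion Matrices

### A. The Lost Subspace and the Best Decay Rate

We first explain what $\kappa$ and $\Sigma$ mean for stabilization. The argument is a standard spectral reduction, as in [4].

By (2), the vector $Z_N=\mathrm{col}\{z_n\}_{n\le N}$ satisfies a finite-dimensional system $\dot Z_N=A_NZ_N+B_Nu$. Let $\mathcal V_N$ be its controllable subspace. We view the orthogonal complement $\mathcal V_N^\perp$, taken within the modes $n\le N$, as a subspace of $L^2$. These complements increase with $N$. Let $\mathcal M$ be the closure of their union, and put

$$
\delta^*=\inf\{-\operatorname{Re}s:s\in\Sigma\},\qquad \inf\emptyset=+\infty.
$$

**Lemma 1.** We have $\dim\mathcal M=\kappa$. For every $\delta>0$, there are a feedback $u=KZ_N$ and a constant $\ell$ such that

$$
\|z(t,\cdot)\|\le\ell e^{-\delta t}\|z^0\|,\qquad t\ge0,\tag{4}
$$

for all $z^0\perp\mathcal M$. If $\delta<\delta^*$, this holds for all $z^0$.

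Conversely, if $z^0\not\perp\mathcal M$, some decay rate cannot be achieved from $z^0$ by any control. If $\delta>\delta^*$, no controller achieves (4) for all $z^0$.

*Proof:* By Assumption 1, $B$ is a cyclic vector of every $Q-\lambda_nD$. The minimal polynomial of the vector $B_N$ is therefore the least common multiple of the $P(\cdot,\lambda_n)$, $n\le N$. The class of $Z_N$ modulo $\mathcal V_N$ obeys an autonomous equation with characteristic polynomial

$$
\prod_{n\le N}P(\cdot,\lambda_n)\Big/\operatorname*{lcm}_{n\le N}P(\cdot,\lambda_n).
$$

Its degree tends to $\kappa$. Its roots lie in $\Sigma$ and exhaust $\Sigma$ as $N\to\infty$. This proves the dimension formula and both converse statements.

Put $\epsilon=\omega\min_i d_i/2$. Choose $N$ such that $\mathrm{Sym}(Q)-\lambda_nD\preceq-(\delta+\epsilon n^2)I_m$ for $n>N$. Choose $K$ so that the spectrum of $A_N+B_NK$ on $\mathcal V_N$ lies in $\operatorname{Re}s<-\delta$. If $z^0\perp\mathcal M$ or $\delta<\delta^*$, then $|Z_N(t)|+|u(t)|\le Ce^{-\delta t}\|z^0\|$. For $n>N$, (2) gives

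$$
|z_n(t)|\le e^{-\delta t}\Big(|z_n(0)|+\frac{C|\beta_n|}{\epsilon n^2}\|z^0\|\Big).
$$

Squaring and summing yields (4). ∎

### B. Realization of Dispersion Polynomials

Let $\mathcal E$ be the space of real polynomials in $(s,\lambda)$ of degree at most $m-1$. Its dimension is $m(m+1)/2$. The next construction is close to that of Plestenjak [18], and uses the basis of his Lemma 2.

**Lemma 2.** If the $d_i$ are distinct, then $Q\mapsto P-P_0$ is a bijection from the cascade matrices with all $q_{j+1,j}=1$ onto $\mathcal E$.

*Proof:* Put $\ell_l=s+d_l\lambda$. Expanding the determinant expresses $P$ as a sum over families of disjoint intervals in $\{1,\dots,m\}$. Each interval $[i,j]$ contributes the factor $-q_{i,j}$, and each uncovered index $l$ contributes $\ell_l$. For $1\le r\le m$, the part of degree $m-r$ is thus

$$
-\sum_{i=1}^{m-r+1}q_{i,i+r-1}F_i,\qquad F_i=\prod_{l\notin[i,i+r-1]}\ell_l,
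$$

plus terms involving only entries $q_{i,j}$ with $j-i<r-1$.

On the line $\ell_j=0$, the forms $F_i$ with $i>j$ vanish and $F_j$ does not. Hence the $F_i$ are a basis of the forms of degree $m-r$. The diagonals of $Q$ are now determined uniquely and successively, for $r=1,\dots,m$. ∎

### C. Main Result

**Theorem 1.** Suppose that $d_2/d_1,\dots,d_m/d_1$ are algebraically independent over $\mathbb Q$, as is the case for Lebesgue-almost every $D$. Then, for every cascade matrix $Q$, every $L>0$ and all $\gamma_1,\gamma_2\in\{0,1\}$,

$$
\kappa\le\frac{m(m+1)}2-1.\tag{5}
$$

For each such $D$, and each $L,\gamma_1,\gamma_2$, some cascade matrix attains equality, with $m(m+1)/2-1$ distinct real lost eigenvalues.

*Proof:* See Appendix A.

The exceptional set of diffusion matrices is independent of $Q$ and $L$. The bound therefore holds even if the reaction terms are tuned, after $D$ is given, to create as many resonances as possible. The maximal defects for $m=2,3,4$ are $2,5,9$.

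**Remark 1.** The proof of (5) only needs derivations that annihilate the suitably scaled numbers $\lambda_n$. Take any other fixed sequence of distinct numbers, such as the eigenvalues of a Robin problem. The sum (3) obeys the same bound whenever the ratios $d_i/d_1$ are algebraically independent over the countable field generated by that sequence. This again holds for almost every $D$.

## IV. Arbitrary Diffusion Matrices

### A. The Resonance Curve

Two modes share an eigenvalue exactly when a Sylvester operator is singular. Its determinant

$$
\mathcal R(\lambda,\mu)=\det\big((Q-\lambda D)\otimes I_m-I_m\otimes(Q-\mu D)\big)
$$

is, up to sign, the resultant of $P(\cdot,\lambda)$ and $P(\cdot,\mu)$. Thus $n<k$ is a resonance if and only if $\sqrt\omega\,(n,k)$ lies on

$$
\mathcal C=\{(\xi,\eta)\in\mathbb C^2:\mathcal R(\xi^2,\eta^2)=0\}.
$$

Put $\mathcal A=\{\pm\sqrt{d_i/d_j}:1\le i,j\le m\}$. A *place at infinity* of an irreducible plane curve is a point of its smooth projective model at which a coordinate has a pole.

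**Lemma 3.** The set $\mathcal C$ is a curve. At every place at infinity of any of its components, $\xi$ has a pole and

$$
\eta-\alpha\xi=O(1/\xi)\quad\text{for some }\alpha\in\mathcal A.
$$

In particular, every line contained in $\mathcal C$ passes through the origin.

*Proof:* If $P(s,\lambda)=0$, some unit vector $y$ satisfies $(sI_m+\lambda D)y=Qy$. Hence

$$
\min_i|s+d_i\lambda|\le|Q|.\tag{6}
$$

It follows that

$$
\min_{i,j}|d_i\xi^2-d_j\eta^2|\le2|Q|\quad\text{on }\mathcal C.\tag{7}
$$

So $\mathcal R\not\equiv0$. Near a given place at infinity, one of the finitely many meromorphic functions $d_i\xi^2-d_j\eta^2$ is bounded along a sequence tending to that place. It is therefore regular there. Consequently both coordinates have poles, and $\eta/\xi$ tends to $\alpha=\pm\sqrt{d_i/d_j}$. Dividing $\eta^2-\alpha^2\xi^2$ by $\eta+\alpha\xi$ gives the estimate.

On a line, $\eta-\alpha\xi$ is affine and tends to zero, so it vanishes. ∎

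### B. Growth of the Set of Lost Eigenvalues

**Theorem 2.** Let $D$, $L$, $\gamma_1,\gamma_2$ and the cascade matrix $Q$ be arbitrary. All but finitely many resonances $(n,k)$ lie on a finite, possibly empty, family of curves. Each curve carries infinitely many resonances and is of one of two types:

1. a line $\eta=\alpha\xi$, where $\alpha\in\mathcal A$ is rational and $\alpha>1$;
2. a Pell conic $(\eta-\alpha\xi)(\eta-\alpha'\xi)=c$, where $\alpha,\alpha'\in\mathcal A$ are conjugate quadratic irrationals and $c\in\mathbb Q\setminus\{0\}$.

If a line occurs, then $\mathcal N(X)\asymp\sqrt X$. If only conics occur, then $\mathcal N(X)\asymp\log X$. If the family is empty, then $\kappa<\infty$.

In particular, if no number $\sqrt{d_i/d_j}$ other than $1$ is rational or quadratic irrational, then $\kappa<\infty$ for all $Q$ and $L$.

*Proof:* See Appendix B.

### C. Irreducible Systems

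For a triangular $Q$, the polynomial $P$ splits into linear factors. We now turn to the opposite case, in which $P$ is irreducible. For distinct $d_i$, this is the generic case: irreducibility in degree $m$ is a Zariski-open condition, and Lemma 2 realizes the irreducible polynomial $P_0-1$.

**Theorem 3.** Suppose that $P$ is irreducible over $\mathbb C$. Then $\kappa=\infty$ if and only if there are rational numbers $\tau>2$ and $c\ne0$, with $\sqrt{\tau^2-4}\notin\mathbb Q$, and a polynomial $G\in\mathbb C[s,w]$, monic in $s$, such that:

(a) the equation

$$
\xi^2-\tau\xi\eta+\eta^2=c\tag{8}
$$

has a solution in $\mathcal I^2$;

(b) for all $s,\xi\in\mathbb C$, with $\eta_\pm$ the two roots of (8),

$$
P(s,\omega\xi^2)=G(s,\xi\eta_+)\,G(s,\xi\eta_-).\tag{9}
$$

In that case $m$ is even, $\det(sI_m-Q)=G(s,0)^2$, and $\mathcal N(X)\asymp\log X$. Such systems exist for every even $m$.

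*Proof:* See Appendix C.

Thus an irreducible system has finite defect whenever $m$ is odd, or whenever $Q$ has at least one simple eigenvalue. No arithmetic condition on $D$ or $L$ is needed. By Lemma 1, finite-rank feedback then achieves every decay rate on one fixed subspace of finite codimension.

**Remark 2.** Siegel's theorem does not locate the finitely many remaining resonances. They can be located when $P$ is irreducible and $d_i=p_id$ with positive integers $p_i$. By (7), every resonance satisfies $p_in^2-p_jk^2=h$ for some $i,j$ and some integer $h$ with $|h|\le2|Q|/(\omega d)$. The case $p_i=p_j$, $h=0$ is excluded by $n<k$. In every other case, Step 1 of Appendix C shows that

$$
\mathcal R\big(\omega n^2,\ \omega(p_in^2-h)/p_j\big)
$$

is a nonzero polynomial in $n$. The infinite Hautus test then reduces to finding the integer roots of finitely many explicit polynomials.

## V. Critical Lengths

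We now fix $D$, $Q$, $\gamma_1,\gamma_2$ and vary $L$. Call a set $S\subset(0,\infty)$ *asymptotically dense* if $\mathrm{dist}(L,S)\to0$ as $L\to\infty$. Call $Q$ a *pure chain* if, for some $q$, all nonzero entries of $Q-qI_m$ lie on the subdiagonal. For a pure chain, $P=\prod_i(s-q+d_i\lambda)$, so the resonances do not depend on $L$.

**Theorem 4.**

(i) Suppose that $Q$ is Hurwitz and $\det(\lambda D-Q)<0$ for some $\lambda>0$, so that there is a stationary Turing instability. Then the lengths for which $\Sigma$ contains a positive number form an asymptotically dense set. At these lengths, no controller stabilizes (1).

(ii) Suppose that the $d_i$ are distinct and $Q$ is not a pure chain. Then the lengths for which $\Sigma\ne\emptyset$ form an asymptotically dense set. At these lengths, the achievable decay rates are bounded.

*Proof:* See Appendix D.

## VI. Examples

In both examples, $L=\pi$ and $\gamma_1=\gamma_2=1$, so that $\lambda_n=n^2$.

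### A. A Turing System That Cannot Be Stabilized

Let

$$
D=\mathrm{diag}\{1,10\},\qquad Q=\begin{pmatrix}7&-10\\10&-9\end{pmatrix}.
$$

The matrix $Q$ is Hurwitz, and $P(1,\lambda)=10(\lambda-1)(\lambda-4)$. Hence $1\in\Sigma$. Explicitly, (2) shows that

$$
y(t)=\int_0^\pi\Big(\sin x\,\begin{pmatrix}10&-5\end{pmatrix}+\sin 2x\,\begin{pmatrix}5&-1\end{pmatrix}\Big)z(t,x)\,dx
$$

satisfies $\dot y=y$ for every input.

On the other hand, [1, Assumption 3] requires

$$
\mathrm{Sym}(Q)-D\,\mathrm{diag}\{k_Q,\lambda_1\}+\delta_0I_2\preceq0,
$$

which holds with $k_Q=8$ and $\delta_0=1$. So [1, Theorem 2], which asserts stabilizability under this assumption, cannot hold as stated.

One step that fails is the claimed feasibility of $\mathrm{Sym}(\Psi M\Psi^{-1})\succ k_QI_N$. Here we use the notation of [1], with $\Psi=\Psi_{N\times N}$. Green's formula shows that $(\mu_j-\lambda_n)\psi_{j,n}$ does not depend on $j$. Hence $\Psi M\Psi^{-1}$ is a rank-one perturbation of $\mathrm{diag}\{\lambda_1,\dots,\lambda_N\}$. For $N\ge2$, the perturbation annihilates a unit vector supported on the first two coordinates. The inequality is then infeasible whenever $k_Q\ge\lambda_2$. This objection does not concern the internal stabilization result of [1].

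### B. A System That Loses the Fibonacci Modes

Let

$$
D=\mathrm{diag}\Big\{\frac{3+\sqrt5}2,\frac{3-\sqrt5}2\Big\},\qquad Q=\frac1{\sqrt5}\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
$$

Then $P=s^2+3s\lambda+\lambda^2+\lambda$, which is irreducible. The roots of $P(s,\cdot)$ have product $s^2$ and sum $-3s-1$. They equal $n^2$ and $k^2$ exactly when

$$
s=-nk,\qquad n^2-3nk+k^2=-1.
$$

The descent $(n,k)\mapsto(3n-k,n)$ takes every positive solution with $n<k$ to $(1,1)$. The resonances are therefore the pairs $(F_{2j-1},F_{2j+1})$, $j\ge1$, of Fibonacci numbers, namely $(1,2),(2,5),(5,13),\dots$. The lost eigenvalues are

$$
\Sigma=\{-2,-10,-65,-442,\dots\}.
$$

This is Theorem 3 with $\tau=3$, $c=-1$ and $G=s+w$. Every decay rate below $2$ is achievable for all initial data, and no rate above $2$ is.

## VII. Conclusion

We have measured the failure of the Hautus test for constant-coefficient cascades with one boundary input. For almost every diffusion matrix, the largest possible loss has dimension $m(m+1)/2-1$. Infinite loss requires a rational line or a Pell conic of resonances. For irreducible systems, it is characterized by the factorization (9) and the solvability of (8). These results concern exact coincidences of eigenvalues. They do not estimate the feedback gains near a resonance or the minimal time of null controllability.

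## Appendix A: Proof of Theorem 1

In Appendices A–C, the length is fixed. We replace $D$ by $\omega D$, which preserves the ratios $d_i/d_j$, and so assume that $\omega=1$.

*Step 1: A Wronskian.* Put $\theta_i=1/d_i$. The numbers $\theta_i/\theta_1$, $i\ge2$, are algebraically independent. In characteristic zero, a derivation extends to any extension field. Hence there are derivations $\Delta_2,\dots,\Delta_m$ of $\mathbb C$ such that

$$
\Delta_b(\theta_i/\theta_1)=\delta_{bi}\,\theta_i/\theta_1 .
$$

These are additive maps that satisfy the Leibniz rule, and they vanish on $\mathbb Q$. With $t_b=\Delta_b\theta_1/\theta_1$, we have $\Delta_b\theta_i=(\delta_{bi}+t_b)\theta_i$ for all $i$. We let the $\Delta_b$ act on $\mathbb C[s]$ coefficientwise.

Write

$$
p(s,\lambda)=\frac{P(s,\lambda)}{\det D}=\lambda^m+\sum_{j=1}^mc_j(s)\lambda^{m-j}.
$$

The polynomial $c_j$ has degree $j$. Its leading coefficient is the elementary symmetric function $e_j=e_j(\theta_1,\dots,\theta_m)$. Define

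$$
W(s)=\det\big(c_j'(s),\ \Delta_2c_j(s),\ \dots,\ \Delta_mc_j(s)\big)_{j=1}^m.\tag{10}
$$

Its degree is at most $M:=m(m+1)/2-1$. The coefficient of $s^M$ is $\det(je_j,\Delta_2e_j,\dots,\Delta_me_j)_j$. By Euler's identity and the chain rule, this equals

$$
\det\Big(\frac{\partial e_j}{\partial\theta_i}\Big)\cdot\prod_i\theta_i\cdot\det\big(1,\ \delta_{2i}+t_2,\ \dots,\ \delta_{mi}+t_m\big)_i
=\pm\prod_{i<j}(\theta_i-\theta_j)\prod_i\theta_i .
$$

The $\theta_i$ are distinct, so $W$ has degree exactly $M$.

*Step 2: Zeros of $W$.* Fix $s_0\in\Sigma$. Let $n_1,\dots,n_r$, $r\le m$, be the modes having $s_0$ as an eigenvalue. Put $\nu_l=a_{n_l}(s_0)$ and $p_l=p(\cdot,n_l^2)$.

Complete the numbers $x_l=n_l^2$ to $m$ distinct numbers. Multiply the matrix in (10) on the left by the invertible matrix $(x_l^{m-j})_{l,j}$. Since the derivations annihilate integers, row $l\le r$ becomes

$$
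\big(p_l',\ \Delta_2p_l,\ \dots,\ \Delta_mp_l\big).
$$

For each $b\ge2$, add $\Delta_bs_0$ times the first column to column $b$. The operator $\Delta_b+(\Delta_bs_0)\,d/ds$ is a derivation of $\mathbb C[s]$ that annihilates $s-s_0$. It therefore maps $p_l$ to a multiple of $(s-s_0)^{\nu_l}$.

In row $l\le r$, the first entry now vanishes at $s_0$ to order $\nu_l-1$, and every other entry vanishes to order at least $\nu_l$. Each term of the determinant uses the first column once. Hence

$$
\operatorname{ord}_{s_0}W\ge\sum_l\nu_l-1\ge\sum_l\nu_l-\max_l\nu_l .
$$

Summing over $s_0\in\Sigma$ gives $\kappa\le M$.

*Step 3: Independent resonance conditions.* For $i\ne j$ and $t>0$, define a linear functional on $\mathcal E$ by

$$
\Lambda_{i,j,t}(E)=\frac{E}{\partial_sP_0}\Big(-t,\frac t{d_i}\Big)-\frac{E}{\partial_sP_0}\Big(-t,\frac t{d_j}\Big).
$$

The denominators are nonzero because the $d_i$ are distinct. We claim that the common kernel of these functionals is $\mathbb R\,\partial_sP_0$.

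Different homogeneous parts of $E$ produce different powers of $t$. It thus suffices to consider an element $E$ of the kernel that is homogeneous, say of degree $m-1-r$. Then $s^rE/\partial_sP_0$ takes one and the same value $h$ on all $m$ lines $s+d_i\lambda=0$. The form $s^rE-h\,\partial_sP_0$ has degree $m-1$ and vanishes on these lines, so it is zero. If $r\ge1$, evaluation at $(0,1)$ gives $h=0$, because $\partial_sP_0(0,1)>0$. This proves the claim.

Since $\dim\mathcal E=M+1$, we can choose $M$ independent functionals $\Lambda_l=\Lambda_{i_l,j_l,t_l}$. After a small perturbation, the $t_l$ are distinct.

*Step 4: Attaining the bound.* For $E$ near $0$ and $\xi$ near $\sqrt{t_l/d_{i_l}}$, let $\sigma_l(E,\xi)$ be the simple real root of $(P_0+E)(\cdot,\xi^2)$ near $-t_l$. Define $\tilde\sigma_l(E,\eta)$ in the same way for $\eta$ near $\sqrt{t_l/d_{j_l}}$. Consider the equations

$$
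\sigma_l(E,\xi_l)-\tilde\sigma_l(E,\eta_l)=0,\qquad l=1,\dots,M.
$$

They hold at the base point. Their differential with respect to $E$ there is $-(\Lambda_1,\dots,\Lambda_M)$, which is onto. By the implicit function theorem, they have a small solution $E$ for all $(\xi_l,\eta_l)_l$ close to the base values.

For a large integer $J$, we may take $\xi_l=n_l/J$ and $\eta_l=k_l/J$ with $n_l\ne k_l$ in $\mathcal I$. Lemma 2 provides a cascade matrix $Q$ with dispersion polynomial $P=P_0+E$. The cascade matrix $J^2Q$ has dispersion polynomial $J^{2m}P(s/J^2,\lambda/J^2)$. It therefore has the $M$ distinct real lost eigenvalues $J^2\sigma_l(E,\xi_l)$. By Step 2, its defect is exactly $M$. ∎

## Appendix B: Proof of Theorem 2

We use two classical facts.

**(S)** *Siegel's theorem* [16], [17]. If an absolutely irreducible $F\in\mathbb Q[\xi,\eta]$ has infinitely many zeros in $\mathbb Z^2$, then the curve $F=0$ has at most two places at infinity.

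**(P)** *Pell equations* [19, Ch. 2]. Let $\alpha,\alpha'$ be conjugate real quadratic irrationals, and let $c\in\mathbb Q\setminus\{0\}$. There is $\varepsilon>1$ such that the integer solutions of $(\eta-\alpha\xi)(\eta-\alpha'\xi)=c$ form finitely many sequences $(n_j,k_j)_{j\in\mathbb Z}$. Each sequence is constant modulo $2$ and satisfies

$$
k_j-\alpha'n_j=U\varepsilon^j,\qquad k_j-\alpha n_j=V\varepsilon^{-j},\qquad UV=c.
$$

Here $\varepsilon$ is a unit of norm one that preserves the module $\mathbb Z+\mathbb Z\alpha'$, raised to a power that acts trivially modulo $2$.

All but finitely many resonances lie on components of $\mathcal C$ that carry infinitely many. Let $\mathcal C_0=\{F=0\}$ be such a component, with $F$ irreducible over $\mathbb C$.

Write $F=\sum_l\zeta_lF_l$, where the $\zeta_l\in\mathbb C$ are linearly independent over $\mathbb Q$, and the $F_l\in\mathbb Q[\xi,\eta]$ are nonzero and of degree at most $\deg F$. Every rational zero of $F$ is a zero of $F_1$. By Bézout's theorem, $F$ divides $F_1$, so the two are proportional. Thus (S) applies to $\mathcal C_0$.

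Suppose first that Lemma 3 gives the same $\alpha$ at all places at infinity. Then $\eta-\alpha\xi$ is regular on the smooth projective model and vanishes at infinity, so it is zero. Hence $\mathcal C_0$ is a line. Since it carries resonances, $\alpha$ is rational and $\alpha>1$.

Otherwise there are exactly two places, with slopes $\alpha\ne\alpha'$. By Lemma 3, $(\eta-\alpha\xi)(\eta-\alpha'\xi)$ is regular at both, so it equals a constant $c$. Neither factor vanishes identically, so $c\ne0$ and $\mathcal C_0$ is this conic. It is defined over $\mathbb Q$, so $\alpha+\alpha'$, $\alpha\alpha'$ and $c$ are rational. If $\alpha$ and $\alpha'$ were rational, clearing denominators would turn each integer point into a factorization of a fixed nonzero integer, and there would be only finitely many. Hence they are conjugate quadratic irrationals.

It remains to count. Every pair $n<k$ in $\mathcal I$ that lies on $\mathcal C_0$ is a resonance. On a line, odd multiples of a resonance are resonances, so the number with $k\le Y$ is $\asymp Y$.

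On a conic, consider a sequence from (P) as $j\to+\infty$ or $j\to-\infty$. We have $|k_j|\asymp\varepsilon^{|j|}$, the parities are fixed, and the signs of $n_j$ and $k_j-n_j$ are eventually constant. Each half-sequence therefore eventually consists entirely of resonances or contains none. The number of resonances on the conic with $k\le Y$ is $\asymp\log Y$.

Each resonance $(n,k)$ carries between $1$ and $m$ lost eigenvalues, and these satisfy $|s|\asymp k^2$ by (6). Each lost eigenvalue comes from at most $m(m-1)/2$ resonances. The three orders of growth follow. ∎

## Appendix C: Proof of Theorem 3

The coefficient of $s^{m-1}$ in $P(s,\lambda)$ is

$$
T(\lambda)=\lambda\operatorname{tr}D-\operatorname{tr}Q,\qquad \operatorname{tr}D>0.
$$

By Gauss's lemma, $P$ is irreducible over $\mathbb C(\lambda)$. In Steps 1–3 we assume that $\kappa=\infty$ and fix any one of the curves in Theorem 2.

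*Step 1: Exclusion of affine relations.* Suppose that $\mathcal R(\lambda,\alpha^2\lambda+c)\equiv0$ for some constants $\alpha,c$. Then $P(s,\lambda)$ and $P(s,\alpha^2\lambda+c)$ have a common factor over $\mathbb C(\lambda)$. Both are monic of degree $m$ in $s$, and the first is irreducible, so they are equal. Comparing the coefficients of $s^{m-1}$ gives $\alpha^2=1$ and $c=0$.

This excludes the lines of Theorem 2, as well as the conics with $\alpha'=-\alpha$. In particular, $\mathcal N(X)\asymp\log X$.

*Step 2: Symmetry of the conic.* Put $v=(\eta-\alpha'\xi)/(\eta-\alpha\xi)$ and $b=c/(\alpha-\alpha')^2$. On the conic, $v$ takes every nonzero value, and

$$
\xi^2=f(v):=b\,(v-2+v^{-1}),\qquad \eta^2=g(v):=b\,(\alpha^2v-2\alpha\alpha'+\alpha'^2v^{-1}).
$$

Thus $\mathcal R(f,g)\equiv0$. The polynomials $P(s,f(v))$ and $P(s,g(v))$ have a common monic irreducible factor $H(s,v)$ over $\mathbb C(v)$. Its coefficients lie in $\mathbb C[v,v^{-1}]$, because this ring is integrally closed. The two polynomials differ, since $T(f)\ne T(g)$. Hence $\deg_sH<m$.

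The field $\mathbb C(v)$ is a quadratic extension of $\mathbb C(f)$, with conjugation $v\mapsto1/v$. It is also a quadratic extension of $\mathbb C(g)$, with conjugation $v\mapsto\rho/v$, where $\rho=(\alpha'/\alpha)^2$. An irreducible polynomial that becomes reducible over a quadratic extension splits into two conjugate irreducible factors. Therefore

$$
P(s,f(v))=H(s,v)H(s,1/v),\qquad P(s,g(v))=H(s,v)H(s,\rho/v).\tag{11}
$$

In particular, $m$ is even.

Let $h(v)$ be the coefficient of $s^{m/2-1}$ in $H$. From (11),

$$
T(f(v))=h(v)+h(1/v),\qquad T(g(v))=h(v)+h(\rho/v).
$$

The two Laurent polynomials on the right have the same constant term. Hence so do $f$ and $g$, which means that $\alpha\alpha'=1$.

The conic therefore has the form (8), with $\tau=\alpha+1/\alpha$. It contains unbounded points with positive coordinates, so $\alpha>0$ and $\tau>2$. Since $\alpha$ is irrational, so is $\sqrt{\tau^2-4}$. This proves (a).

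*Step 3: Factorization.* We now have $g(v)=f(\alpha^2v)$. By (11), $H(s,v)$ divides $H(s,\alpha^2v)H(s,\alpha^{-2}v^{-1})$, so it equals one of these two irreducible factors.

If $H(s,v)=H(s,\alpha^2v)$, then $H$ does not depend on $v$. This is impossible, because $T(f)$ is nonconstant. Hence $H(s,v)=H(s,\alpha^{-2}v^{-1})$. The coefficients of $H$ are then polynomials in $\alpha v+(\alpha v)^{-1}$, or equivalently in

$$
w(v):=b\,\big(\alpha v-\tau+(\alpha v)^{-1}\big)=\xi\eta .
$$

Write $H(s,v)=G(s,w(v))$. Since $w(v)+w(1/v)=\tau f(v)$, we have $w(1/v)=\xi(\tau\xi-\eta)$, and $\tau\xi-\eta$ is the second root of (8). The first identity in (11) is thus (9). Setting $\xi=0$ gives $\det(sI_m-Q)=G(s,0)^2$.

*Step 4: Sufficiency.* Assume (a) and (b), and let $\alpha>1$ satisfy $\alpha+1/\alpha=\tau$. By (P), the solution in (a) belongs to an unbounded sequence with the same parities, along which $k_j/n_j\to\alpha$. After changing both signs if necessary, we obtain infinitely many solutions $n<k$ in $\mathcal I$.

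Equation (8) is symmetric. By (9), the polynomial $G(\cdot,nk)$, of degree $m/2$, divides both $P(\cdot,n^2)$ and $P(\cdot,k^2)$. All these pairs are resonances, so $\kappa=\infty$.

*Step 5: Existence for $m=2r$.* Take $\tau=3$ and $c=-1$, so that $(1,1)\in\mathcal I^2$ solves (8). Put $\alpha=(3+\sqrt5)/2$. Choose $\chi_1,\dots,\chi_r>0$ such that the $m$ numbers $\chi_l\alpha^{\pm1}$ are distinct, and use these as the $d_i$. For real $\gamma\ne0$, put

$$
G(s,w)=\prod_{l=1}^r(s+\chi_lw)-\gamma .
$$

With $\lambda=\xi^2$, the numbers $\xi\eta_\pm$ have sum $3\lambda$ and product $\lambda(\lambda+1)$. Hence (9) defines a real polynomial $P$ with leading form

$$
\prod_l(s^2+3\chi_ls\lambda+\chi_l^2\lambda^2)=P_0 .
$$

Lemma 2 realizes $P$ by a cascade matrix. It remains to choose $\gamma$ so that $P$ is irreducible.

The projective curve $G=0$ is smooth, so $G$ is irreducible. The quadratic extension $\mathbb C(v)/\mathbb C(w)$ is ramified over $w_1=b(2-\tau)$. Choose $\gamma$ so that $G(\cdot,w_1)$ has simple roots, which excludes only finitely many values. The function field of $G=0$ is then unramified over $w_1$, so it does not contain this quadratic extension. Hence $H(s,v)=G(s,w(v))$ is irreducible over $\mathbb C(v)$.

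A proper monic factor of $P$ over $\mathbb C(\lambda)$ would have to be $H(s,v)$ or $H(s,1/v)$, and it would be invariant under $v\mapsto1/v$. But these two polynomials have different coefficients of $s^{r-1}$. So $P$ is irreducible. ∎

## Appendix D: Proof of Theorem 4

Here we do not normalize $\omega$. Recall that $\omega^{-1/2}$ is a fixed multiple of $L$.

*Step 1: A density criterion.* Let $\mu_1(s)$ and $\mu_2(s)$ be positive real-analytic roots of $P(s,\cdot)$ on an open interval $J\subset\mathbb R$, and suppose that $\mu_1/\mu_2$ is nonconstant. We claim that the lengths with $\Sigma\cap J\ne\emptyset$ are asymptotically dense.

Shrink $J$ so that $\mu_1\ne\mu_2$ and $(\mu_1/\mu_2)'\ne0$ throughout. The arc

$$
\Gamma=\{(\sqrt{\mu_1(s)},\sqrt{\mu_2(s)}):s\in J\}\subset\mathcal C
$$

is then the level set $\{\Phi=1\}$ of an analytic function $\Phi$, homogeneous of degree one, on an open cone that avoids the diagonal. If $(n,k)\in\mathcal I^2$ lies in this cone and $\omega^{-1/2}=\Phi(n,k)$, then $\Sigma\cap J\ne\emptyset$.

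The arc does not lie on a line through the origin. By Lemma 3, it lies on no line at all. Its tangent direction is therefore nonconstant, and at some $p\in\Gamma$ it has irrational slope.

The linear flow in that direction on $\mathbb R^2/2\mathbb Z^2$ is minimal. Given $\epsilon>0$, compactness provides $C$ such that every segment of length $C$ in that direction passes within $\epsilon$ of a point with odd integer coordinates. Apply this to the segment starting at $tp$. We obtain such a point $tp+y$, with

$$
|y|\le C+\epsilon,\qquad |\nabla\Phi(p)\cdot y|\le\epsilon|\nabla\Phi(p)|.
$$

For large $t$, this point lies in the cone and in $\mathcal I^2$. By homogeneity and Taylor's formula,

$$
\Phi(tp+y)=t+\nabla\Phi(p)\cdot y+O(1/t).
$$

Letting $t\to\infty$ and then $\epsilon\to0$ proves the claim.

*Step 2: Proof of (i).* Since $Q$ is Hurwitz, $P(s,0)>0$ for $s\ge0$. Also $P(s,\lambda)>0$ when $s,\lambda\ge0$ and $s+\lambda$ is large. The part of the quadrant $s,\lambda\ge0$ where $P<0$ is thus bounded and stays away from $\lambda=0$. Define

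$$
\Theta(s)=\int_{\{\lambda>0:\,P(s,\lambda)<0\}}\frac{d\lambda}\lambda,\qquad s\ge0.
$$

By dominated convergence, $\Theta$ is continuous. It is positive at $0$ and vanishes for large $s$.

Remove from $(0,\infty)$ the finitely many zeros of the discriminant, with respect to $\lambda$, of the square-free part of $P$. On each remaining interval, the distinct positive roots of $P(s,\cdot)$ are analytic, and $\Theta$ is a fixed sum of logarithms of their ratios. On one of these intervals, $\Theta$ is nonconstant. So is one of the ratios, and Step 1 applies. Lemma 1 then rules out stabilization.

*Step 3: Proof of (ii).* The $d_i$ are distinct. For $s$ sufficiently negative, $P(s,\cdot)$ therefore has $m$ simple positive analytic roots $\mu_i(s)\sim-s/d_i$. If one of their ratios is nonconstant, Step 1 and Lemma 1 give the result.

Otherwise, $d_i\mu_i(s)$ does not depend on $i$. The sum of the roots is affine in $s$, so $d_i\mu_i(s)=q-s$ for some real $q$. Hence $P=\prod_i(s-q+d_i\lambda)$. Conjugating $Q$ by a diagonal matrix makes its subdiagonal entries equal to $1$ without changing $P$. The uniqueness in Lemma 2 now shows that $Q$ is a pure chain, contrary to the hypothesis. ∎
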